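# How Many Templates Does a Distance Measure Machine Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many templates are needed to classify probability distributions from their Wasserstein distances to those templates. For margin $\gamma$ and excess error $\delta$, the known guarantee uses order $\gamma^{-2}\log(1/\delta)$ random templates. Let $\ell=\min\{\log(1/\delta),\gamma^{-d}\}$. We show that for every $W_p$ on $[0,1]^d$, $d\ge2$, and every $\delta\le\gamma^{4d}$, the worst-case number is $\gamma^{-2}\ell^{1-2/d}$ for linear decision functions and $(\gamma^{-2}\ell)^{d/(d+2)}$ for arbitrary ones, up to factors $\gamma^{o(1)}$. At constant error, a large-margin separator needs $\gamma^{-2}$ templates up to logarithms even when they are freely optimized, whereas $O(1/\gamma)$ suffice for MMD. Our key construction stores $m$ bits in one distribution so that each bit can be read from a single Wasserstein distance, with the optimal gap $m^{-1/d-o(1)}$.

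## 1 Introduction

Many learning problems have inputs that are best described as distributions, such as point clouds or bags of features. The distance measure machines of Rakotomamonjy et al. (2018) represent such an input by its Wasserstein distances to reference distributions, called templates, and apply a classifier to this vector. Each template costs one optimal transport problem per prediction.

Their analysis builds on Balcan et al. (2008) and uses order $\gamma^{-2}\log(1/\delta)$ templates. Like other results on landmarks (Kar & Jain, 2011), it uses no geometric property of the dissimilarity to bound this number. When the matrix of dissimilarities can be chosen freely, lower bounds of order $\gamma^{-2}$ are familiar from boosting (Freund, 1995). Geometry can help, however, since kernel averages have coresets much smaller than random samples (Phillips & Tai, 2020).

For Wasserstein distances, Braverman et al. (2022) give barycenter coresets whose size grows with the number of atoms. On the negative side, these distances are hard to embed (Naor & Schechtman, 2007; Andoni et al., 2018) and admit no sketches of constant size and distortion (Andoni et al., 2015). We know of no lower bound on the number of templates in a fixed dimension. Could far fewer be enough?

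Our contributions are as follows. (a) We prove matching upper and lower bounds on the number of random templates that a linear separator needs. (b) We do the same for arbitrary decision functions, which need polynomially fewer. (c) We show that optimizing the templates does not improve the rate $\gamma^{-2}$, already in the plane, although it does for MMD. (d) We derive all the lower bounds from one construction, which also shows that the Wasserstein distance functions have fat-shattering dimension $\gamma^{-d+o(1)}$.

## 2 Framework

This section fixes the notation and recalls the guarantee under study.

### 2.1 Setting

Fix $d\ge2$ and $1\le p<\infty$. Let $\mathbb P$ be the set of probability measures on $[0,1]^d$, with the Euclidean $p$-Wasserstein distance $W$. This distance is bounded by $M=\sqrt d$. A learning problem is a law $P$ on $\mathbb P$ with labels $y(\mu)\in\{-1,1\}$. Its class-conditional laws are $P_+$ and $P_-$.

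Positive constants $c,C$ may change from line to line. They depend only on $d$, $p$ and the fixed exponents $\zeta,\theta$ below. Moving mass to a grid of mesh $t/C$ and rounding the weights to multiples of $(t/C)^{p+d}$ gives a $t$-net of $\mathbb P$ with log-cardinality at most
$$H(t)=Ct^{-d}\log(C/t).\tag{1}$$

### 2.2 Dissimilarity function

**Definition 1** (Balcan et al., 2008). A dissimilarity $\mathcal D$ is *$(\epsilon,\gamma)$-good* if there is a weight $w:\mathbb P\to[0,1]$ such that all $\mu$ outside a set of probability $\epsilon$ satisfy
$$y(\mu)\Big(\mathbf E_{\nu\sim P_-}[w(\nu)\mathcal D(\mu,\nu)]-\mathbf E_{\nu\sim P_+}[w(\nu)\mathcal D(\mu,\nu)]\Big)\ge\gamma .$$

A list $S$ of templates defines the embedding $\rho_S(\mu)=(\mathcal D(\mu,\nu))_{\nu\in S}$. A *separator* is a function $f=a_0+\sum_{i\ge1} a_i\mathcal D(\cdot,\nu_i)$, normalized by $\sum_{i\ge1}|a_i|\le1$. Its *error at margin* $\gamma'$ is $P(yf<\gamma')$.

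**Theorem 1** (Balcan et al., 2008). *Let $\mathcal D\le M$ be $(\epsilon,\gamma)$-good, and let $S$ consist of $n\ge CM^2\gamma^{-2}\log(2/\delta)$ independent draws from each class. With probability $1-\delta$, the separator*
$$f=-\frac1{2n}\sum_{\nu\in S}y(\nu)w(\nu)\mathcal D(\cdot,\nu)\tag{2}$$
*has error at most $\epsilon+\delta$ at margin $\gamma/4$.*

Rakotomamonjy et al. (2018) extend this to empirical distributions, with $w\equiv1$ and the same order of $n$.

## 3 Learning with few templates

We now state how far Theorem 1 can be improved for $\mathcal D=W$. A decision function has type *lin* if it is the sign of a separator, and type *any* if it is an arbitrary measurable function of $\rho_S(\mu)$. Put
$$\ell=\min\{\log(1/\delta),\gamma^{-d}\},\qquad n_{\rm lin}=\gamma^{-2}\ell^{1-2/d},\qquad n_{\rm any}=(\gamma^{-2}\ell)^{d/(d+2)}.$$

**Theorem 2.** *Fix $\zeta\in(0,1)$ and a type $*\in\{{\rm lin},{\rm any}\}$. Let $\gamma$ be small enough, let $0\le\delta\le\gamma^{4d}$, and let $S$ consist of $n$ independent draws from each class.*

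*(i) If $W$ is $(\epsilon,\gamma)$-good and $n\ge Cn_*\log^3(1/\gamma)$, then with probability at least $0.9$ some decision function of type $*$ has error at most $\epsilon+\delta$. In the linear case, (2) achieves this at margin $\gamma/4$.*

*(ii) There is a problem on which $W$ is $(0,\gamma)$-good with $w\equiv1$ and for which the following holds. If $n\le\gamma^\zeta n_*$, then with probability at least $1-\gamma$ every decision function of type $*$ has error greater than $\delta$.*

It is easiest to read this theorem through the exponent of $1/\gamma$ in the number of templates.

| | $\delta=\gamma^{4d}$ | $\delta=\exp(-\gamma^{-a})$, $0<a\le d$ | $\delta=0$ |
|---|---|---|---|
| Theorem 1 | $2$ | $2+a$ | no bound |
| Optimal, linear | $2$ | $2+a(1-2/d)$ | $d$ |
| Optimal, arbitrary | $2d/(d+2)$ | $(2+a)d/(d+2)$ | $d$ |

First, Theorem 1 can be improved by a factor $\ell^{2/d}$ and essentially no more, as long as $\log(1/\delta)\le\gamma^{-d}$. Second, a nonlinear classifier can help: in the plane it lowers the exponent from $2$ to $1$. Third, zero error requires about as many templates as a histogram of mesh $\gamma$ has bins. Note that part (i) has confidence $0.9$ rather than $1-\delta$, and that its nonlinear rule uses knowledge of $P$.

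One may hope to do better by designing the templates, or by accepting a constant error. The next result rules this out for large-margin separators.

**Theorem 3.** *For all small $\gamma$ there is a problem on which $W$ is $(0,\gamma)$-good, with a $\{0,1\}$-valued weight, and for which the following holds. Every separator built on at most $\gamma^{-2}/\log^C(1/\gamma)$ templates, chosen anywhere in $\mathbb P$, has error at least $1/10$ at margin $\gamma/\log(1/\gamma)$.*

The linear lower bounds carry over to empirical distributions. Suppose that every empirical template is within $\gamma/16$ of its population version, and that the same holds for each input with probability at least $1/2$. A separator with error $e$ at margin $\gamma/4$ on the empirical embedding then has error at most $2e$ at margin $\gamma/8$ on the exact one.

The proofs are in the appendix. The lower bounds rest on the following lemma, in which inner products over $\mathbb F_2$ are read as the real numbers $0$ and $1$.

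**Lemma 1.** *Fix $\theta>0$. For all $m\ge1$ and $k\ge2$ there are numbers $D_0>0$ and $\eta\ge k^{-C}m^{-1/d-\theta}$, and distributions*
$$\mu_x\quad\big(x\in(\mathbb F_2^k)^m\big),\qquad \nu^+_{j,z},\ \nu^-_{j,z}\quad\big(j\in[m],\ z\in\mathbb F_2^k\big),$$
*all supported on one set of at most $(mk)^C$ points, such that for all indices*
$$W(\mu_x,\nu^\pm_{j,z})=D_0+\eta\,\langle x_j,z\rangle,\tag{3}$$
$$W(\nu^\pm_{j,z},\nu^\pm_{j',z'})\le D_0-\eta,\qquad W(\nu^+_{j,z},\nu^-_{j',z'})\ge D_0.\tag{4}$$

For a fixed $z\ne0$, the lemma says that the functions $W(\mu,\cdot)$ shatter $m$ templates with gap $m^{-1/d-o(1)}$. By (1), the exponent $1/d$ cannot be improved.

## 4 Hard problems with good dissimilarities

### 4.1 Optimal transport distances

Here is an outline of Lemma 1. A lattice path of alternating sources and sinks acts as a wire, because extra mass crosses it at no extra cost. The input $\mu_x$ sets many small switches, and the template connects them by wires. The distance reveals whether the resulting circuit conducts. Andoni et al. (2018) use chains of atoms in a related way in dimension three for $p>1$.

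A single switch holds only about $1/m$ of the mass, so reading it directly gives far too small a gap. We therefore encode the bits by a locally decodable Reed–Muller code (Babai et al., 1991), which lets a template decode the same bit many times. We combine the copies recursively in series and in parallel, in the spirit of Moore & Shannon (1956). The wiring costs of the different scales add rather than multiply, and this yields the exponent $1/d$.

### 4.2 Discriminating distributions by their hidden bits

Fix a nonconstant $g:\mathbb F_2^k\to\{-1,1\}$, $\beta\in(0,1]$ and $\tau\in(0,1/2]$. Apply Lemma 1 with $k+1$ in place of $k$. For $x\in(\mathbb F_2^k)^m$, write $\mu_x$ for the distribution obtained by appending a $1$ to each $x_j$. Set
$$\bar g(x)=\frac1m\sum_jg(x_j),\qquad X_\pm=\{x:\pm\bar g(x)\ge\beta\}.$$

Expand $g(u)=\sum_v\hat g(v)(-1)^{\langle u,v\rangle}$. Parseval's identity gives $\|\hat g\|_1\le2^{k/2}$. Draw $j$ uniformly, and draw $v$ with probability proportional to $|\hat g(v)|$. Let $z^+$ be $(v,0)$ if $\hat g(v)>0$ and $(v,1)$ otherwise. Let $z^-$ be $z^+$ with its last bit flipped.

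The two classes are equally likely. An example of class $\pm$ is the *anchor* $\nu^\pm_{j,z^\pm}$ with probability $1-\tau$. Otherwise it is a *query* $\mu_x$, with $x$ uniform in $X_\pm$.

**Lemma 2.** *Let $\Delta=\eta\beta2^{-k/2}$. On this problem, $W$ is $(0,\Delta/2)$-good with $w$ the indicator of the anchors, and $(0,\Delta/2-\tau M)$-good with $w\equiv1$.*

*Proof.* By (3),
$$\mathbf E\big[W(\mu_x,\nu^-_{j,z^-})-W(\mu_x,\nu^+_{j,z^+})\big]=\eta\,\mathbf E(-1)^{\langle(x_j,1),z^+\rangle}=\eta\,\bar g(x)/\|\hat g\|_1 .$$
So the anchors give every query a margin of at least $(1-\tau)\Delta$. By (4), they give every anchor a margin of at least $(1-\tau)\eta$. Giving weight one to the queries changes each margin by at most $\tau M$. ∎

### 4.3 MMD and distances on the line

Theorem 3 has no analogue for dissimilarities of negative type, that is, of the form $\|\Phi(\mu)-\Phi(\nu)\|^2$ with $\Phi$ Hilbert-valued. These include MMD, its square, and $W_1$ and $W_2$ on an interval. The argument is the discrepancy method for kernel coresets (Phillips & Tai, 2020), which we include for comparison.

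**Proposition 1.** *If $\mathcal D\le M$ has negative type and is $(\epsilon,\gamma)$-good, then some separator with $O(M\gamma^{-1}\sqrt{\log(2/\delta)})$ templates has error at most $\epsilon+\delta$ at margin $\gamma/16$.*

*Proof.* Let $n=\lceil CM\gamma^{-1}\sqrt{\log(2/\delta)}\rceil$. With a large enough sample, Theorem 1 gives $f=\sum a_i\mathcal D(\cdot,\nu_i)$ with $|a_i|\le1/n$ and error at most $\epsilon+\delta/2$ at margin $\gamma/4$. Expanding the square gives $\mathcal D(\mu,\nu)=\langle u_\mu,v_\nu\rangle$ with $\|u_\mu\|\le CM$ and $\|v_\nu\|\le1$.

Bansal et al. (2018) show that for vectors $b_i$ of norm at most one and numbers $t_i\in[-1,1]$, there are random signs $\sigma_i$ such that $\sum(\sigma_i-t_i)b_i$ is $\sqrt{40}$-subgaussian. Take $b_i=(1,\operatorname{sign}(a_i)v_{\nu_i})/\sqrt2$ and $t_i=2n|a_i|-1$, and let $I=\{i:\sigma_i=1\}$. With positive probability, $|I|\le2n$ and $\frac1n\sum_{i\in I}\operatorname{sign}(a_i)\mathcal D(\cdot,\nu_i)$ is within $\gamma/8$ of $f$ outside a set of mass $\delta/2$. Half of this function is the required separator. ∎

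## 5 Conclusion

We have determined, up to subpolynomial factors, how many random templates a Wasserstein distance measure machine needs at small error. The geometry improves the dependence on $\delta$, and a nonlinear classifier improves the dependence on $\gamma$. No choice of templates lets a large-margin separator beat the exponent $2$. Two questions remain open: the exact logarithmic factors, and whether optimized templates can beat $\gamma^{-d}$ for a large-margin separator at zero error when $d\ge3$.

## Appendix A. Proof of Lemma 1

Choose an integer $t\ge2$ with $(t+2)/(dt-2)<1/d+\theta$. For a power of two $q$, put
$$r=dt-1,\quad s=q^t,\quad b=s^d=q^{r+1},\quad \phi=q^{r-1}/s,\quad m_0=\lceil q/r\rceil^{r-1}.$$
Fix $q$ so large that
$$3sq^2\le m_0^{1/d+\theta}.\tag{5}$$
All of these are constants independent of $m$ and $k$.

### A.1 Cells and wirings

Split $Q=[0,1]^d$ into $b$ equal cubes, and shrink each by a factor $3$ about its center to get $Q_1,\dots,Q_b$. The *terminals* of a cube are the centers of its two faces normal to the first axis.

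A *network* is a series–parallel graph with a source and a sink, whose edges carry distinct labels in $[b]$. There are finitely many networks. For each one we fix a *drawing*, which assigns pairwise disjoint connected sets $N_v\subset Q$ to its vertices. Each $N_v$ is a finite union of axis-parallel segments with rational endpoints. We require the following.

- The sets of the source and the sink meet $\partial Q$ exactly in its left and right terminal, respectively. The other sets avoid $\partial Q$.
- For an edge $e=uv$, the set $N_u$ meets $Q_e$ exactly in one terminal and $N_v$ exactly in the other. Near these points they are segments normal to the face. All other intersections $N_v\cap Q_e$ are empty.

For $d\ge3$, drawings exist by general position. For $d=2$, draw the network in $Q$ without crossings, with source and sink at the terminals. Place a small square on each edge, and a square away from the graph for each unused label. Shrinking the squares, sliding them one at a time and enlarging them gives a homeomorphism of $Q$ that fixes $\partial Q$ and maps them homothetically onto the $Q_e$. Finally, approximate the image arcs by staircase paths.

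By finiteness and compactness, there is an even integer $R$ such that, after scaling by $R$, all corners, terminals and segment endpoints are lattice points and every drawing satisfies:

**(S)** If two points of $\bigcup N_v\cup\bigcup Q_e$ are at distance less than $2$, then they lie in the same $N_v$, or in the same $Q_e$, or one lies in some $Q_e$ and the other on the normal segment at one of its terminals.

A *cell of height $i$* is a lattice translate of $R(3s)^iQ$. For $i\ge1$, its *children* are the images of the $Q_e$, which have height $i-1$. Cells of height zero are *leaves*.

A *wiring* of a leaf consists of its two terminals, with or without the segment joining them. A wiring of a higher cell consists of the scaled drawing of a network together with wirings of all the children. We view wirings as subgraphs of $\mathbb Z^d$. Unit edges of a leaf have *capacity* $1$, and those of a drawing at height $i$ have capacity $\phi^i$.

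A wiring *conducts $F$* if it contains $F$ paths between its terminals that together respect the capacities. It *resists $V$* if there is a function $U$ from its vertices to $\{0,\dots,V\}$ that is $\frac12$-Lipschitz for the Euclidean distance and takes the values $0$ and $V$ at the terminals. Such a function is constant along edges. Replacing $U$ by $V-U$ exchanges the roles of the terminals.

**Lemma 3.** *Consider a cell of height $i$ with network $G$. Suppose that each child used by $G$ either conducts $F\le\phi^{i-1}$ (its edge is "on") or resists $V\le s^{i-1}$ (its edge is "off").*

*(a) If $G$ has $\phi'\le\phi$ edge-disjoint source–sink paths of on edges, then the cell conducts $\phi'F$.*

*(b) If every source–sink path has at least $s'$ off edges, where $s'\le s$, then the cell resists $s'V$.*

*Proof.* (a) Take the paths simple. Expand each into $F$ lattice paths, using the given paths in the children and simple paths in the sets $N_v$. An edge of the drawing is used at most $\phi'F\le\phi^i$ times.

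(b) Let $\pi(v)$ be the least number of off edges on a path from the source to $v$, truncated at $s'$. Put $U=V\pi(v)$ on $N_v$. On a child $e=uv$ with $\pi(u)=\pi(v)$, extend $U$ by this constant. Otherwise $e$ is off and $|\pi(u)-\pi(v)|=1$, so we can extend $U$ by a shift of the child's own function. Put $U=0$ on unused children.

The range of $U$ has length at most $s^i$. So only pairs at distance less than $2(3s)^i$ need checking, and (S) applies to them. Its first two cases are immediate. In the third, $u$ lies in a child and $v$ lies on the normal segment at a terminal $o$. Then $U(v)=U(o)$ and $|u-o|\le|u-v|$. ∎

### A.2 Computing with wirings

Let $\mathcal H$ be a linear space of functions $Y\to\mathbb F_2$ that contains the constants. We say that $\mathcal H$ is *computed at height $i$ with strength $(F,V)$* if the following holds in a cell of height $i$. Each $h\in\mathcal H$ determines the wirings of the leaves, and each $\omega\in Y$ determines all the networks. The resulting wiring conducts $F$ if $h(\omega)=0$ and resists $V$ if $h(\omega)=1$.

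All functions on $\{0,1\}$ are computed at height $1$ with strength $(1,1)$. Indeed, two leaves hold $h(0)$ and $h(1)$, and a one-edge network selects one of them.

Iterating $u\oplus v=(u\wedge\bar v)\vee(\bar u\wedge v)$ gives an AND/OR formula for the parity of $q$ bits in which each literal occurs $q/2$ times. Hence there is a series–parallel graph with $q^2$ edges, which we call a *block*, with the following property. Each of the $2q$ literals controls $q/2$ edges, which are on when the literal is $0$. The source is joined to the sink by on edges exactly when the bits sum to $0$.

Suppose that $\mathcal H$ is computed at height $i$ with strength $(F,V)$, where $F\le\phi^i$ and $V\le s^i$. We use two steps, each of which raises the height by one and preserves these inequalities.

*Sum step.* The functions $(\omega_1,\dots,\omega_q)\mapsto\sum_l h_l(\omega_l)$, with $h_l\in\mathcal H$, are computed with strength $(F,V)$. Use a single block whose children compute $h_l(\omega_l)$ or $1+h_l(\omega_l)$, and apply Lemma 3.

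*Index step.* The functions $(j,\omega)\mapsto h_j(\omega)$ on $[m_0]\times Y$, with $h_j\in\mathcal H$, are computed with strength $(\phi F,sV)$.

To prove this, take $B\subset\mathbb F_q$ of size $\lceil q/r\rceil$ and list $\{1\}\times B^{r-1}$ as $v_1,\dots,v_{m_0}$. Interpolation on $B^{r-1}$ needs total degree at most $q-1$. Homogenizing gives forms $P_l$ of degree $q-1$ on $\mathbb F_q^r$ with $P_l(v_j)=\mathbf 1_{l=j}$. The sum $\sum_{\lambda\in\mathbb F_q}\lambda^e$ is $0$ for $0\le e<q-1$ and $1$ for $e=q-1$. Therefore
$$\sum_{\lambda\in\mathbb F_q}P_l(u+\lambda v_j)=\mathbf 1_{l=j}\qquad\text{for every }u\in\mathbb F_q^r.$$
Fix an additive map $\psi:\mathbb F_q\to\mathbb F_2$ with $\psi(1)=1$, and put $h^u=\sum_l\psi(P_l(u))h_l\in\mathcal H$. The sum of $h^u$ over any line of direction $v_j$ is then $h_j$.

Assign $q$ of the $b=q^{r+1}$ children to each $u$. Half of them receive the leaves of $h^u$ and half those of $1+h^u$. On input $(j,\omega)$, all children receive the networks of $\omega$. Each of the $q^{r-1}=s\phi$ lines of direction $v_j$ receives a block on the children of its points. Arrange these blocks in $\phi$ parallel chains of length $s$. Every block has a path of on edges if $h_j(\omega)=0$, and no block has one otherwise. Lemma 3 proves the claim.

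Now perform $\lceil\log_qk\rceil$ sum steps, reaching height $L_0=1+\lceil\log_qk\rceil$. This computes all affine functions on $\mathbb F_2^k$. Then perform $L_1=1+\lfloor\log_{m_0}m\rfloor$ index steps. At height $L=L_0+L_1$ we obtain a wiring whose leaves depend only on $x$ and whose networks depend only on $(j,z)$. It conducts $F=\phi^{L_1}$ if $\langle x_j,z\rangle=0$, and resists $V=s^{L_1}$ otherwise. Note that $V$ is even.

### A.3 From wirings to distributions

Let the top cell be $[0,A]^d$, where $A=R(3s)^L\ge6V$. In the plane where all coordinates after the second equal $A/2$, add two paths, called *leads*:
$$(0,\tfrac A2)\to(-A,\tfrac A2)\to(-A,2A)\to a=(0,2A),$$
$$(A,\tfrac A2)\to(2A,\tfrac A2)\to(2A,2A)\to a'=(V,2A).$$
Give capacity $F$ to the edges of the leads and of the segment $[a,a']$. Let $Z$ be the total capacity of these edges and of all edges that occur in some wiring. There are $b^{L-i}$ cells of height $i$, and $3s\phi=3b/q^2\le3b/4$. Hence
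$$FV\le Z\le C\sum_{i=0}^Lb^{L-i}(3s\phi)^i\le Cb^L.\tag{6}$$
Add two isolated unit edges $e_0,e_1$, going upward from $(0,-A)$ and $(A,-A)$, with capacities $Z$ and $3Z$.

Let $\chi(v)\in\{0,1\}$ be the parity of the coordinate sum of $v$. For a real function $J$ on edges, put $\partial J=\sum_eJ_e(\delta_{e^1}-\delta_{e^0})$, where $e^i$ is the endpoint of parity $i$. We use the following edge functions, which vanish wherever they are not specified.

- $J_x$ equals the capacity on the leaf segments selected by $x$. Its value on $e_0$ is nonnegative and makes $\|J_x\|_1=Z$.
- $J^\pm_{j,z}$ equals the capacity on the leads and on the drawings selected by $(j,z)$. Its value on $e_1$ has sign $\pm$ and makes $\|J^\pm_{j,z}\|_1=3Z$. The modulus of this value lies in $[2Z,3Z]$.
- $\Pi$ alternates between $F$ and $-F$ along $[a,a']$, so that $\partial\Pi=F(\delta_{a'}-\delta_a)$.

Let $\rho$ be the measure giving each lattice point three times the total capacity of the edges at that point. Its mass is $30Z$. Define
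$$\tilde\mu_x=\rho+\partial J_x,\qquad\tilde\nu^\pm_{j,z}=\rho-\partial(J^\pm_{j,z}+\Pi).$$
These measures have mass $30Z$ and dominate $\frac23\rho$.

Let $T$ be the optimal transport cost for $|u-v|^p$ between two of them. Suppose that their difference is $\partial J$, with $|J|$ at most twice the capacity. Then every $f$ that is $1$-Lipschitz on the support of $\partial J$ satisfies
$$\int f\,d\partial J\le T\le\|J\|_1.\tag{7}$$
The lower bound holds because $|u-v|\le|u-v|^p$ on the lattice. For the upper bound, move mass $|J_e|$ across every edge $e$ simultaneously and leave the rest in place. Each point $v$ sends at most $\frac23\rho(v)$, so this is a coupling.

To compare $\tilde\mu_x$ with $\tilde\nu^\pm_{j,z}$, put $K=J_x+J^\pm_{j,z}$. Their difference is $\partial(K+\Pi)$. Let $\chi'=\chi$, except that $\chi'=1-\chi$ at the endpoints of $e_1$ when the sign is negative. Then $\chi'$ is $1$-Lipschitz, $\chi'(a)=\chi'(a')$, and $\int\chi'\,d\partial K=\|K\|_1=4Z$.

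*Case $\langle x_j,z\rangle=0$.* Extend the $F$ conducting paths along the leads. They give an edge function $\Pi'$, supported on the wiring and the leads, with $\partial\Pi'=\partial\Pi$ and $|\Pi'|\le K$ there. So $K+\Pi'$ is nonnegative except possibly on $e_1$, and
$$\|K+\Pi'\|_1=\int\chi'\,d\partial(K+\Pi')=4Z.$$
By (7), $T=4Z$.

*Case $\langle x_j,z\rangle=1$.* Take a function $U$ showing that the wiring resists $V$, with $U=0$ at the left terminal. Extend it by $V$ on the right lead, and by $0$ on the left lead, $e_0$ and $e_1$. We claim that $f=U+\chi'$ is $1$-Lipschitz on this domain.

This is clear for pairs with equal values of $U$, and for the pair $\{a,a'\}$. For every other pair it suffices to show $|u-v|\ge|U(u)-U(v)|+1$.

- Within the top cell, this holds because $U$ is integer-valued and $\frac12$-Lipschitz.
- A point of a lead is either at distance at least $A$ from the top cell or on the normal segment at a terminal. In the latter case, we replace it by that terminal as in Lemma 3.
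- Points on different leads, other than the pair $\{a,a'\}$, are at distance at least $V+1$.
- The edges $e_0,e_1$ are at distance at least $V+1$ from everything else.

Since $U$ is constant along the edges in the support of $K$, we get $\int f\,d\partial(K+\Pi)=4Z+FV=\|K+\Pi\|_1$. By (7), $T=4Z+FV$.

Next consider two templates. If they have the same sign, their edge functions differ in $\ell_1$ norm by at most $Z$ on $e_1$ and at most $Z$ elsewhere. So $T\le2Z$. If they have opposite signs, their masses at an endpoint of $e_1$ differ by at least $4Z$. So $T\ge4Z$.

Finally, divide the masses by $30Z$ and rescale $[-A,2A]^d$ to the unit cube. Put
$$\kappa=\frac{30^{-1/p}}{3A},\qquad D_0=4^{1/p}\kappa,\qquad\eta=\kappa\big((4+FV/Z)^{1/p}-4^{1/p}\big).$$
Then (3) holds. Concavity gives $\eta\le\kappa(4^{1/p}-2^{1/p})$, so (4) holds as well. By (5), (6) and $m_0^{L_1}\le m_0m$,
$$\eta\ge c\,\frac{(b/q^2)^{L_1}}{(3sb)^L}=c\,(3sb)^{-L_0}(3sq^2)^{-L_1}\ge k^{-C}m^{-1/d-\theta}.$$
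The common support has at most $(3A+1)^d\le(mk)^C$ points. ∎

## Appendix B. Proof of Theorem 2(i)

**Linear case.** Fix a class. Let $E(\mu)$ be the average of $w(\nu)W(\mu,\nu)$ over its $n$ templates, minus its expectation. The separator (2) has margin $\gamma/4$ at every $\mu$ that satisfies Definition 1 and has $|E(\mu)|\le\gamma/4$ for both classes.

By the triangle inequality and Hoeffding's lemma, $E(\mu)-E(\mu')$ is subgaussian with parameter $W(\mu,\mu')/\sqrt n$. Let $t=\ell^{-1/d}/16$, and let $\mathcal N$ be a $t$-net from (1). Dudley's inequality gives
$$\mathbf E\max_{\mathcal N}|E|\le\frac C{\sqrt n}\int_0^M\sqrt{H(\max\{u,t\})}\,du\le C\sqrt{\frac{\ell^{1-2/d}\log^3(1/\gamma)}n}.$$
So this maximum is at most $\gamma/8$ with probability $0.98$.

Let $\mu'$ be a point of $\mathcal N$ nearest to $\mu$. If $\ell=\gamma^{-d}$, then $|E(\mu)-E(\mu')|\le2t=\gamma/8$ always. Otherwise $\delta=e^{-\ell}$, and this bound fails with probability at most $2\exp(-2n\gamma^2\ell^{2/d})\le\delta/100$. By Fubini's theorem and Markov's inequality, with probability $0.98$ it fails on $P$-mass at most $\delta/2$. A union bound over the two classes completes this case.

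**Arbitrary case.** If $\ell=\gamma^{-d}$, then $n_{\rm any}=n_{\rm lin}$ and we are done. So assume $\delta=e^{-\ell}$. By ignoring extra templates, assume that $n$ has the order stated in the theorem. Fix a class law $Q\in\{P_+,P_-\}$ and split its templates into halves $S_1,S_2$. We estimate $\mathbf E_Q[wW(\mu,\cdot)]$ from $\rho_S(\mu)$.

Let $t=n^{-1/d}$. For $u=t,2t,4t,\dots$ up to $M$, take a $u/8$-net $\mathcal N_u$ from (1). By a union bound, with probability $0.98$ the sample $S_1$ meets every set
$$\{\nu:|W(\mu_1,\nu)-W(\mu_2,\nu)|>u/2\},\qquad\mu_1,\mu_2\in\mathcal N_u,$$
whose $Q$-mass is at least $Cu^{-d}(\log n)/n$. Assume that this event occurs.

Given $\rho_S(\mu)$, choose the first $\mu'\in\mathcal N_t$ for which $h=W(\mu,\cdot)-W(\mu',\cdot)$ satisfies $|h|\le t/8$ on $S_1$. Replacing $\mu,\mu'$ by their nearest points in $\mathcal N_u$ changes $h$ by at most $u/4$. The corresponding set above therefore misses $S_1$ and contains $\{|h|>u\}$. Hence $Q(|h|>u)\le Cu^{-d}(\log n)/n$. Summing over the scales and using $d\ge2$ gives
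$$\mathbf E_Qh^2\le Ct^2\log^2n.$$

The values of $h$ on $S_2$ can be computed from $\rho_S(\mu)$, and $h$ does not depend on $S_2$. Split $S_2$ into $\lceil C\ell\rceil$ groups, which is possible because $\ell\le n_{\rm any}$. Take the median of the group averages of $wh$. By Chebyshev's and Hoeffding's inequalities, with probability $1-\delta/100$ it differs from $\mathbf E_Q[wh]$ by at most
$$Cn^{-1/d}\log n\,\sqrt{\ell/n}<\gamma/2.$$
Adding $\mathbf E_Q[wW(\mu',\cdot)]$ gives the desired estimate. Predict the class with the smaller estimate. Fubini's theorem and Markov's inequality finish the proof as before. ∎

## Appendix C. Proof of Theorem 2(ii)

We use the problems of Section 4.2 with $\theta=\zeta/(4d^2)$ and $\tau=\gamma^{d+1}$. In both cases we will have $\Delta\ge4\gamma$, so Lemma 2 shows that $W$ is $(0,\gamma)$-good with $w\equiv1$.

Since $n\le n_*\le\gamma^{\zeta-d}\gamma^{-\zeta}$ and in fact $n\le\gamma^{\zeta-d}$, all templates are anchors with probability at least $1-2n\tau\ge1-\gamma$. Fix such an $S$. Also $\ell\ge4d\log(1/\gamma)$, which gives $\tau\ge e^{-3\ell/8}$ and $\gamma^2\ge e^{-\ell/4}$. It suffices to show that the error exceeds $e^{-\ell}$. Asymptotic notation refers to $\gamma\to0$ and is uniform in $\delta$.

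**Arbitrary case.** Take $k=1$, $g(u)=(-1)^u$, $m=4\lceil\gamma^\zeta n_{\rm any}\rceil$ and $\beta=6\gamma/\eta$. Then $\Delta\ge4\gamma$, $m\to\infty$ and $m\le8\gamma^\zeta n_{\rm any}\le8\gamma^{\zeta-d}$. Consequently,
$$\beta\le C\gamma m^{1/d+\theta}=o(1),\qquad\beta^2m\le C\gamma^2m^{1+2/d+2\theta}=o(\ell).$$

By (3), $\rho_S(\mu_x)$ depends only on the restriction $x_I$ of $x$ to some set $I$ of $m/2$ indices. By Chebyshev's inequality, at least half of the strings $u\in\mathbb F_2^I$ satisfy $|\sum_{j\in I}g(u_j)|\le\sqrt m$.

A sum of $N$ independent signs is at least $t$ with probability at least $ce^{-Ct^2/N}$, for $0\le t\le N/4$. Apply this standard bound to the coordinates outside $I$, with $t=\beta m+\sqrt m$. For each string $u$ as above and uniform $x$, it gives
$$\Pr(x_I=u\mid x\in X_\pm)\ge\Pr(x_I=u,\ x\in X_\pm)\ge c\,2^{-m/2}e^{-C\beta^2m}.$$
Whichever label a decision function assigns to $u$, it errs on one of the two classes. Its error is thus at least $c\tau e^{-o(\ell)}>e^{-\ell}$.

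**Linear case.** Take $\beta=1/2$ and $m=\lceil\gamma^\zeta\ell\rceil$. Let $N=2^k$ be the largest power of two not exceeding $\gamma^{\zeta/d-2}m^{-2/d}$. Since $m\le2\gamma^{\zeta-d}$, we have $c\gamma^{-\zeta/d}\le N\le\gamma^{-2}$ and
$$\Delta\ge k^{-C}m^{-\theta}\gamma^{1-\zeta/(2d)}\ge4\gamma,\qquad mN\ge\tfrac12\gamma^{\zeta-\zeta/d}n_{\rm lin}\ge32kn.$$

We choose $g$ by a standard counting argument (see Saks, 1993). Let $s=\lfloor N/(4k)\rfloor$. By Sauer's lemma, at most $N^s(N+1)^{s+1}<2^N$ Boolean functions are signs of affine combinations of $s$ characters of $\mathbb F_2^k$. Take $g$ outside this family. By convex separation, for any set of at most $s$ characters there are laws on $g^{-1}(1)$ and $g^{-1}(-1)$ under which these characters have the same means.

At most $m/4$ indices $j$ occur in more than $N/(4k)$ templates. Set $x_j=0$ for those indices. For every other $j$, the templates involve at most $s$ characters of $x_j$, so the two laws above are available.

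Drawing all the remaining $x_j$ from the positive laws gives $\bar g(x)\ge1/2$, and drawing them from the negative laws gives $\bar g(x)\le-1/2$. We obtain laws on $X_+$ and $X_-$ under which, by (3), $\rho_S(\mu_x)$ has the same mean. So every linear decision function errs on some query. Its error is at least
$$\tfrac\tau2N^{-m}\ge\tfrac\tau2\gamma^{2m}\ge\tfrac12e^{-3\ell/8-\ell/4-o(\ell)}>e^{-\ell}.\qquad∎$$

## Appendix D. Proof of Theorem 3

Use Section 4.2 with $m=1$, $\beta=1$, $\tau=1/2$ and $\theta=1$. Let $N=2^k$ be the largest power of two not exceeding $\gamma^{-2}/\log^{C_1}(1/\gamma)$. For a large enough constant $C_1$, we have $\Delta\ge2\gamma$. Thus $W$ is $(0,\gamma)$-good for every nonconstant $g$.

Put $\gamma'=\gamma/\log(1/\gamma)$, so that $\gamma'\ge k^{-C}N^{-1/2}$, and put $\alpha=2d/(d+2)<2$. The $N$ queries do not depend on $g$. They are supported on one set $\Sigma$ of at most $k^C$ points. By (3), they are $\eta$-separated, with $\eta\ge k^{-C}$. All covers below are in the supremum norm of $\mathbb R^N$.

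**Step 1: one template.** We show that for $1/N\le t\le M$, the set $\{(W(\mu_x,\nu))_x:\nu\in\mathbb P\}$ has a $t$-cover of log-cardinality at most $k^Ct^{-\alpha}$.

Kantorovich duality gives
$$W^p(\mu_x,\nu)=\max_{\psi\in[0,M^p]^\Sigma}\Big(\int\psi\,d\mu_x+\int\psi^c\,d\nu\Big),\qquad\psi^c(v)=\min_{u\in\Sigma}\big(|u-v|^p-\psi(u)\big).$$
Each $\psi^c$ is $C$-Lipschitz. Split $[0,1]^d$ into $J^d$ equal cubes. From each cube $B$ with $\nu(B)>0$, draw $\lceil J^d\nu(B)\rceil$ independent points from $\nu(\cdot\mid B)$ and share the mass $\nu(B)$ equally among them. The resulting measure $\nu'$ has at most $2J^d$ atoms, each drawn with weight at most $J^{-d}$. Hoeffding's inequality gives
$$\Pr\Big(\Big|\int\psi^c\,d(\nu'-\nu)\Big|>t'\Big)\le2\exp(-ct'^2J^{d+2}).$$

For $N^{-2}\le t'\le M$, take a union bound over a $t'$-net of the vectors $\psi$. For some $J$ with $J^d\le k^Ct'^{-\alpha}$, it yields a measure $\nu'$ that preserves every $W^p(\mu_x,\nu)$ up to $Ct'$. Rounding its atoms and weights costs $O(k)$ bits per atom. So the vectors of $p$-th powers have a $Ct'$-cover of log-cardinality at most $k^Ct'^{-\alpha}$.

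At most one query has $W(\mu_x,\nu)<\eta/2$. We record its index and rounded distance separately. For the other queries, use $|a-b|\le|a^p-b^p|/a^{p-1}$ with $t'=t(\eta/2)^{p-1}/C$. This proves the claim.

**Step 2: $n\le N$ templates.** We combine chaining with Maurey's sampling argument, as is usual for convex hulls (Carl et al., 1999). Let $t_l=2^{-l}M$, stopping at the first $t_l\le\gamma'/8$. There are $O(k)$ levels. By Step 1, each distance vector is within $\gamma'/8$ of a sum of increments, one for each level. The increment at level $l$ has norm at most $3t_l$ and lies in a fixed set of log-cardinality at most $k^Ct_l^{-\alpha}$.

Consider a combination of $n$ increments of level $l$ with $\sum|a_i|\le1$. It can be specified to accuracy $\gamma'/(Ck)$ in two ways. We may list the $n$ increments with rounded coefficients. Alternatively, we may sample signed increments with probabilities $|a_i|$, taking zero with the remaining probability, and average them. By Hoeffding's inequality and a union bound over the $N$ coordinates, $k^CNt_l^2$ samples suffice. Level $l$ therefore contributes log-cardinality at most
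$$k^Ct_l^{-\alpha}\min\{n,Nt_l^2\}\le k^Cn^{1-\alpha/2}N^{\alpha/2}.$$
Summing over the levels shows that the vectors $(\sum_ia_iW(\mu_x,\nu_i))_x$ have a $\gamma'/4$-cover of log-cardinality at most $k^CN(n/N)^{1-\alpha/2}$.

**Step 3: the labels.** If $|a_0|>M$, a separator has constant sign. Otherwise, round $a_0$ to a multiple of $\gamma'/4$. For $n\le N/k^{C_2}$, with $C_2$ large enough, we obtain a family of fewer than $e^{N/50}$ sign vectors that includes the two constant ones. Every separator $f$ agrees in sign with one of them at all queries where $|f|\ge\gamma'$.

A uniformly random $g$ is within Hamming distance $0.4N$ of a fixed vector with probability at most $e^{-N/50}$. So some $g$, necessarily nonconstant, differs from every vector in the family in at least $0.4N$ places. For this $g$, every separator has $yf<\gamma'$ on at least $0.4N$ queries. Each query has probability at least $1/(4N)$, so the error at margin $\gamma'$ is at least $1/10$. ∎
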